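# Rethinking the Proof That Transformers Cannot Solve POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) showed that log-precision Transformers of constant depth and polynomial width cannot solve the POMDPs derived from $\mathsf{NC}^1$-complete regular languages, unless $\mathsf{TC}^0=\mathsf{NC}^1$. Their proof cites a circuit simulation of Transformers. That simulation rests on circuits for floating-point summation, which in turn rest on circuits for iterated integer addition. We give a short proof that uses none of these results. Each activation receives one wire per possible value. The number format then survives only as the weights and thresholds of linear inequalities, and each inequality is decided by counting and a single round of carries. We also give a brief direct proof of their second theorem, on length generalization.

## 1. Introduction

An agent that observes only part of its environment must act on its history. A common design, written $(\mathtt{TF},\mathtt{RL})$, summarizes the history with a Transformer and passes the summary to a reinforcement learning head. Lu et al. (2024) found a limit of this design by turning each regular language into a partially observable Markov decision process (POMDP). Their main result, Theorem 4.4, says that some of these POMDPs defeat every log-precision model of constant depth and polynomial width, provided $\mathsf{TC}^0\ne\mathsf{NC}^1$.

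The reduction is easy. The work lies in converting a Transformer into a majority circuit, for which they cite Merrill and Sabharwal (2023). That conversion stores numbers in binary, so for every sum it must align exponents, add many long integers, and normalize and round the result. This raises a question: *does the circuit need to compute these sums at all?*

It does not. A log-precision activation has only polynomially many possible values, so we can ask separately whether it takes each one. For a rounded sum, this asks whether a fixed linear form in the earlier answers lies in a fixed interval. Only signs of linear forms are needed, and a sign can be found without propagating carries.

This paper makes three contributions:

- We replace the circuits for floating-point summation by one identity, which treats the usual number formats and rounding modes alike.
- We decide the resulting inequalities with one round of carries. This gives a complete proof of the main theorem from the definition of a majority gate, and it allows floating-point numbers of exponential range.
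- We prove the length-generalization theorem of Lu et al. (their Theorem 4.6) by a short induction that covers unmasked and causal attention together.

## 2. Related Work

**Transformers as threshold circuits.** The closest argument is the non-uniform simulation of Merrill and Sabharwal (2023, Theorem 1 and Appendix A), which is the simplest one we know for this model. Liu et al. (2023, Theorem 4) prove a similar lower bound for non-solvable semiautomata. Chiang (2025) reaches polynomial precision using circuits for iterated addition, multiplication and division. Kolaitis and Sengupta (2026) survey the area. From this literature we keep the node-by-node simulation and the truth-table treatment of operations on $O(\log n)$ bits, the latter due to Hao et al. (2022). What changes is the one difficult operation, the rounded sum:

| Part of a rounded sum | Merrill and Sabharwal (2023) | This paper |
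|---|---|---|
| Aligning exponents | float-to-integer circuit | no gates; fixed weights |
| Adding | all bits, by the cited iterated-addition theorem | signs only, by one round of carries |
| Normalizing, rounding, overflow | integer-to-float circuit | fixed thresholds |

**Threshold gates and their weights.** Our ingredients are classical, and the contribution is the shorter route they provide. Maass et al. (1991) replaced a sigmoid gate with polynomially bounded weights by a bank of threshold gates, one per output level. Our identity is an exact version of that device for rounded sums. The statement of Lemma B.2, which removes large weights, is known (Chandra et al., 1984; Siu and Bruck, 1991), even with depth two (Goldmann et al., 1992). The proof given here combines blocks of logarithmically many bits, as in Maciel and Thérien (1998), with the signed digits of Avizienis (1961).

**Sensitivity of softmax attention.** Hahn (2020) bounded the influence of one token by $O(1/n)$ for unmasked attention. Pasten et al. (2025) and Qiao et al. (2026) treat causal attention. Our Lemma 4.5 follows Hahn's induction and settles for a weaker rate, which lets one estimate serve both cases.

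## 3. Preliminaries

**Notation.** We write $[E]\in\{0,1\}$ for the truth value of $E$. "Polynomial" means bounded by a fixed polynomial in $n$. Appendix A recalls the circuit classes.

**Log-precision arithmetic.** We use the arithmetic of Merrill and Sabharwal (2023), on which Lu et al. rely. A *word* is a string of $p=O(\log n)$ bits, so there are polynomially many words. As a number, a word $u$ stands for $m2^e$, with integers $|m|,|e|\le 2^p$. Multiplying by the common scale $2^{2^p}$ turns this number into an integer $\nu(u)$ with polynomially many bits. There are two kinds of operation.

- A *local operation* is an arbitrary word-valued function of $O(1)$ words.
- A *rounded sum* maps polynomially many words $y_j$ to the word $\rho\big(\sum_j\nu(y_j)\big)$, where $\rho$ is the rounding rule.

We need only that $\mathbb Z$ splits into polynomially many intervals on each of which $\rho$ is constant. Truncation, rounding to nearest and directed rounding all qualify: the integers rounded to a given number form an interval, and overflow adds at most two more intervals.

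**Log-precision $(\mathtt{TF},\mathtt{RL})$.** Every step of a forward pass consists of these operations.

- Embedding coordinates, activation functions and residual additions are local.
- A coordinate of a linear map, an attention score, or a coordinate of an attention output is a round of local products followed by a sum.
- Softmax is a local exponential, a sum and a local division. A mask deletes summands.
- Layer normalization uses two sums and a constant number of rounds of local operations.

The head $\mathtt{RL}$ is a further constant-depth network of such operations. Its output word specifies the action or its probability. Thus, for constant depth and polynomial width, the forward pass on at most $n$ tokens is an acyclic graph of local operations and rounded sums, of constant depth and polynomial size. Parameters and position embeddings are built into the local operations and may depend arbitrarily on $n$.

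**Real-valued $(\mathtt{TF},\mathtt{RL})$.** Section 4.3 concerns one fixed model in exact arithmetic. As in Hahn (2020), its token and position embeddings are bounded. On vectors $x_1,\dots,x_n$, an attention head returns at position $j$
$$
\frac{\sum_{k\le m_j}e^{s(x_j,x_k)}\,v(x_k)}{\sum_{k\le m_j}e^{s(x_j,x_k)}},
$$
where $m_j=n$ without a mask and $m_j=j$ with the causal mask. The layer then applies a map $F$ to $x_j$ and the outputs of its heads. The maps $s,v,F$ are locally Lipschitz. This covers dot products, ReLU networks, residual connections, and layer normalization with a positive stabilizing constant. The head $\mathtt{RL}$ maps the final vector at position $n$ to action probabilities.

**POMDP.** A model *solves* a POMDP if its policy maximizes the expected return, with discount $0<\gamma<1$. As in the proofs and regular-language experiments of Lu et al., the model's input is the sequence of observations.

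## 4. Limitations of Transformers under Partial Observability

We first recall the reduction, and then treat bounded and unbounded horizons in turn.

### 4.1 From Regular Languages to POMDPs

**Definition 4.1** (Lu et al., 2024). Let $L\subseteq\Sigma^*$ be recognized by a deterministic finite automaton. In the POMDP $\mathcal M^L$, each step shows the agent a fresh random symbol of $\Sigma\cup\{\#\}$, every symbol having positive probability. The hidden state consists of this symbol and the state of the automaton after the preceding symbols. The actions are *accept* and *reject*. The episode ends when the observations form a string $w\#$. The last action earns $1$ if it correctly says whether $w\in L$, and all other rewards are $0$. The POMDP $\mathcal M^L(n)$ is the same process stopped after at most $n$ steps.

**Proposition 4.2.** *A policy is optimal for $\mathcal M^L$ if and only if it answers correctly with probability one on every $w\#$. The same holds for $\mathcal M^L(n)$, with $w$ restricted to $|w|<n$.*

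**Proof idea.** Every such string occurs with positive probability, whatever the agent does. See Appendix B.1.

### 4.2 Limitations in Fitting: Bounded Horizons

**Theorem 4.3** (Lu et al., 2024, Theorem 4.4). *Suppose $\mathsf{TC}^0\ne\mathsf{NC}^1$, and let $L$ be an $\mathsf{NC}^1$-complete regular language. For every depth $D$ and polynomial $P$, there is a horizon $n$ at which no log-precision $(\mathtt{TF},\mathtt{RL})$ of depth $D$ and hidden dimension at most $P(n)$ solves $\mathcal M^L(n)$.*

**Proof idea.** Keep a wire $[y=u]$ for each node $y$ and each word $u$. Before rounding, a sum equals
$$
\sum_j\nu(y_j)=\sum_{j,u}\nu(u)\,[y_j=u],
$$
a linear form in existing wires with constant coefficients. Its rounded value is determined by comparisons with constants. To make a comparison, write the coefficients in a base larger than the number of terms, add each column, and carry once. The leading nonzero digit then gives the sign. Hence a model that solves every $\mathcal M^L(n)$ puts $L$ in $\mathsf{TC}^0$. Appendix B.2 contains the full proof.

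**Remark 4.4.** The theorem allows unrelated models at different horizons, so its circuit classes are non-uniform, as in Appendix A.1 of Lu et al. The construction also preserves logspace uniformity when the models have it (Remark B.3).

### 4.3 Limitations in Generalization: Unbounded Horizons

The second result is independent of the first. It uses no precision bound and no complexity assumption.

**Lemma 4.5.** *Fix a real-valued Transformer. If two inputs of length $n$ differ only at one position $i<n$, then their final vectors at position $n$ are at distance $O(n^{-1/2})$. The constant depends only on the model.*

**Theorem 4.6** (Lu et al., 2024, Theorem 4.6). *Let $L$ be regular. Suppose that for some $a\in\Sigma$ and infinitely many $n$, the language $L$ contains some but not all strings of $\Sigma^na$. Then no real-valued $(\mathtt{TF},\mathtt{RL})$ with Lipschitz $\mathtt{RL}$ solves $\mathcal M^L$.*

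**Proof idea.** There are arbitrarily long strings whose membership flips when one letter changes. An optimal policy must then change its acceptance probability by $1$, which Lemma 4.5 forbids. Both statements are proved in Appendix B.3.

## 5. Conclusion

With one wire per value, a log-precision Transformer becomes a weighted threshold circuit by two identities, and one round of carries removes the weights. This suffices for the main theorem of Lu et al.

The method needs polynomially many values per activation, so it does not recover the polynomial-precision result of Chiang (2025). Like the original proof, it treats sums that are rounded once. Rounding after every addition, studied by Li et al. (2024), is a different model.

## A. Background on Circuits

A *majority circuit* has constants, NOT gates, and AND, OR and majority gates of unbounded fan-in. The class $\mathsf{TC}^0$ consists of the languages with majority circuits of constant depth and polynomial size. The class $\mathsf{NC}^1$ consists of those with bounded fan-in Boolean circuits of logarithmic depth and polynomial size. Since $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, the hypothesis of Theorem 4.3 says that $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$.

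Completeness refers to reductions of constant depth and polynomial size. Composing circuits shows that, under this hypothesis, no $\mathsf{NC}^1$-complete language lies in $\mathsf{TC}^0$.

A *linear test* is a Boolean function $[\sum_i w_ix_i\ge t]$ of polynomially many bits $x_i$, where the integers $w_i$ and $t$ have polynomially many bits. It is *small* if $|w_i|$ and $|t|$ are themselves polynomial.

A small test is a single majority gate on literals and constants. Indeed, rewrite each term with $w_i<0$ as $|w_i|(\neg x_i)-|w_i|$, repeat the $i$th literal $|w_i|$ times, and add constant inputs to move the threshold to the midpoint.

## B. Proofs of the Theoretical Results

### B.1 Proof of Proposition 4.2

Actions do not affect observations, so the expected return is
$$
\sum_w\gamma^{|w|}\,\Pr(w\#\text{ is observed})\,\Pr(\text{the policy answers correctly on }w\#).
$$
The sum runs over all $w$ for $\mathcal M^L$, and over $|w|<n$ for $\mathcal M^L(n)$. In each term, the first two factors are positive and independent of the policy. The third is at most $1$, and the always-correct policy attains $1$ in every term. $\square$

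### B.2 Proof of Theorem 4.3

**Lemma B.1.** *For a log-precision model of constant depth and polynomial width, all the bits $[y=v]$, where $y$ is a node and $v$ is a word, are computed by a constant-depth, polynomial-size circuit of AND, OR, NOT and linear tests.*

*Proof.* For an input token, these bits just say which letter it is. Proceed through the graph in order. If $y=f(y_1,\dots,y_r)$ is local, then
$$
[y=v]=\bigvee_{(u_1,\dots,u_r)\in f^{-1}(v)}\ \bigwedge_{j=1}^r\,[y_j=u_j].\tag{1}
$$
There are polynomially many terms, because $r=O(1)$.

If $y$ is the rounded sum of the words $y_j$, then
$$
[y=v]=\bigvee_{[a,b)}\Big[\,a\le\sum_{j,u}\nu(u)\,[y_j=u]<b\,\Big],\tag{2}
$$
where $[a,b)$ ranges over the rounding intervals on which $\rho=v$. The sum has polynomially many bits, so we may clip the intervals to have endpoints with polynomially many bits. Each term of (2) is then the AND of a linear test and a negated linear test.

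Each node thus costs constant depth and polynomially many gates. The graph has constant depth and polynomial size, so the circuit does too. $\square$

**Lemma B.2.** *Every linear test has a majority circuit of constant depth and polynomial size.*

*Proof.* Treat $-t$ as the weight of a constant input $1$, and pad with zero weights. It then suffices to decide whether
$$
S=\sum_{i=1}^Nw_ix_i<0,\qquad\text{where }|w_i|\le2^N\text{ and }N\text{ is polynomial.}
$$

*Add each column.* Put $B=4N$. Expand $|w_i|$ in base $B$ and give every digit the sign of $w_i$, so that $w_i=\sum_{k=0}^{N-1}d_{ik}B^k$ with $|d_{ik}|<B$. Then
$$
S=\sum_kc_kB^k,\qquad c_k=\sum_id_{ik}x_i,\qquad|c_k|<NB.
$$
Set $c_{-1}=c_N=0$.

*Carry once.* Write $c_k=Bq_k+r_k$ with integers $q_k$ and $-2N\le r_k<2N$. Then $|q_k|<N+\frac12$, so $|q_k|\le N$. Therefore
$$
S=\sum_{k=0}^Ne_kB^k,\qquad e_k=r_k+q_{k-1},\qquad|e_k|\le3N<B.
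$$
Since $\sum_{l<k}(B-1)B^l<B^k$, a nonzero digit outweighs all lower digits together. Hence
$$
[S<0]=\bigvee_k\Big([e_k<0]\wedge\bigwedge_{l>k}[e_l=0]\Big).\tag{3}
$$

The digit $e_k$ depends only on the pair $(c_k,c_{k-1})$, which has polynomially many possible values. So each bracket on the right of (3) is an OR of polynomially many terms $[c_k=a]\wedge[c_{k-1}=b]$. Finally, $[c_k=a]=[c_k\ge a]\wedge\neg[c_k\ge a+1]$ uses two small tests, each of which is a majority gate. $\square$

*Proof of Theorem 4.3.* Suppose that every horizon has a solving model within the given bounds. For each $n$, take the model for $\mathcal M^L(n+1)$ and run it on $w\#$ with $|w|=n$. By Proposition 4.2, its output word specifies acceptance with probability one exactly when $w\in L$. This event is an OR of bits from Lemma B.1. Replacing each linear test by the circuit of Lemma B.2 gives a majority circuit of constant depth and polynomial size for $L\cap\Sigma^n$. Thus the $\mathsf{NC}^1$-complete language $L$ lies in $\mathsf{TC}^0$, a contradiction. $\square$

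**Remark B.3.** Suppose the graph, the tables of its local operations, the integers $\nu(u)$ and the rounding intervals can be printed in space $O(\log n)$. Choose $N$ to be a power of two, so that each $|d_{ik}|$ is a block of bits of $|w_i|$. The rest of the construction consists of loops and arithmetic on $O(\log n)$-bit integers. The circuit can therefore also be printed in space $O(\log n)$.

### B.3 Proof of Theorem 4.6

*Proof of Lemma 4.5.* Divide the numerator and denominator of each head by $m_j$. A layer then has the form
$$
x_j\longmapsto G\Big(x_j,\ \frac1{m_j}\sum_{k\le m_j}H(x_j,x_k)\Big),
$$
where $H$ lists the pair $(e^sv,e^s)$ for every head, and $G$ performs the divisions and applies $F$.

Suppose the inputs to the layer lie in a compact set $K$ that is independent of the string and its length. This holds at the first layer. The averages lie in the compact convex hull $K'$ of $H(K\times K)$, on which all denominators are bounded away from zero. Hence $H$ is Lipschitz on $K\times K$, and $G$ is Lipschitz on $K\times K'$. The outputs lie in the compact set $G(K\times K')$, so the same reasoning applies at every layer.

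Let $\delta_j$ and $\delta'_j$ be the distances between the two runs at position $j$, before and after a layer. For a constant $C$ depending only on the model,
$$
\delta'_j\le C\Big(\delta_j+\frac1{m_j}\sum_{k\le m_j}\delta_k\Big).
$$
Put $b_j=[j=i]+j^{-1/2}$. For every $m\ge j$,
$$
\frac1m\sum_{k\le m}b_k\le\frac{1+2\sqrt m}{m}\le\frac3{\sqrt m}\le3b_j.
$$
Thus, if $\delta_j\le Ab_j$ for all $j$, then $\delta'_j\le4CAb_j$ for all $j$. At the input, this bound holds with $A$ equal to the diameter of the set of embeddings. After $D$ layers, the distance at position $n\ne i$ is at most $(4C)^DA\,n^{-1/2}$. $\square$

*Proof of Theorem 4.6.* For each of the infinitely many $n$ in the hypothesis, choose $z,z'\in\Sigma^n$ with $za\in L$ and $z'a\notin L$. Change $z$ into $z'$ one letter at a time. Membership flips at some step, so we may assume that $z$ and $z'$ differ in exactly one position.

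By Proposition 4.2, an optimal policy accepts $za\#$ with probability $1$ and $z'a\#$ with probability $0$. By Lemma 4.5 and the Lipschitz property of $\mathtt{RL}$, these probabilities differ by $O(n^{-1/2})$. This is impossible for large $n$. $\square$
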